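\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\Fr}{\mathrm F}
\newcommand{\cL}{\mathcal L}
\newcommand{\cN}{\mathcal N}
\newcommand{\cW}{\mathcal W}
\newcommand{\cD}{\mathcal D}
\newcommand{\cP}{\mathcal P}
\newcommand{\cS}{\mathcal S}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\spn}{span}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\risk}{risk}

\title{\bf Spectral Embedding with Several Knowledge Sources: Optimal Rates and a Conditional Computational Barrier at Three Sources}
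\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study estimation of the rank-$r$ concept subspace of a $p\times n$ data matrix, $n\le p$, with the help of $K$ external embeddings, each sharing an arbitrary unknown part of that subspace. The noise is standard Gaussian, the rank is known, and the signal is polynomially bounded. For every configuration of sources, a semidefinite program gives the minimax risk over suitable local neighborhoods, up to absolute constants. Let $\lambda$ be the smallest nonzero squared singular value of the signal. If $\lambda$ is above roughly $\sqrt{np}$, a two-step polynomial-time estimator attains this risk without knowing the alignments, down to an angular resolution of roughly $p^{1/4}/\sqrt\lambda$. For well-conditioned signals with $\lambda\ge n$, and up to factors polynomial in $r$ and $\log p$, both restrictions can be removed by exhaustive search for any fixed $K$, and in polynomial time for $K\le2$. Under the tensor PCA conjecture, neither can be relaxed by a power of $p$ in polynomial time once $K\ge3$. In particular, under that conjecture, there are explicit triples of sources that make consistent embedding possible while every efficient estimator misses almost the whole subspace for some target.
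\end{abstract}

\section{Introduction}

A rare-disease cohort in electronic health records may have a few hundred patients and thousands of clinical concepts. Embeddings learned from such a cohort alone are noisy. Embeddings of the same concepts are, however, available from other hospitals, from ontologies and from language models. Each may capture a few directions that matter for the disease, among many that do not.

To formalize this, let $Y=X+Z$ be a noisy version of a rank-$r$ concept-by-patient matrix with left singular vectors $U$. Let $\cW_1,\dots,\cW_K\subset\R^p$ be the column spaces of the external embeddings. Huang, Xia, Ma and Cai \cite{sent} considered $K=1$. They emphasized \emph{mixed alignment}: the directions shared with a source need not be principal components of $X$. Their method, SENT, screens the source against a PCA estimate and then fits the shared and remaining directions separately. They suggest extending this strategy to several sources.

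Two questions arise. First, how much is a given collection of sources worth? This cannot be decided one source at a time. Three sources can remove the dimension from the error although no two of them improve the PCA rate (Example~\ref{ex:three}). Second, can this value be realized efficiently when nobody knows which directions are shared?

We answer both questions for Gaussian white noise and known rank (Assumption~\ref{as:model}). Write $\lambda_1\ge\dots\ge\lambda_r$ for the nonzero squared singular values of $X$. Our contributions are the following.

\begin{itemize}
\item \textbf{The value of arbitrary knowledge.} A semidefinite program $R_h(X)$ gives, up to absolute constants, the minimax risk of an oracle who knows every alignment to a tolerance $h$. This holds for any sources and any spectrum, provided $r+\log(p(K+1))\le h\le\lambda_r$ (Theorem~\ref{th:oracle}).

\item \textbf{An efficient estimator for any number of sources.} A two-step estimator attains the order $R_h(X)$ from the data alone when $\lambda_r\gtrsim\sqrt{np}$ and $h\gtrsim\sqrt p$, up to rank and logarithmic factors (Theorem~\ref{th:adapt}). It does not need PCA to estimate $U$ consistently.

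\item \textbf{A dichotomy between two and three sources.} Suppose $\lambda_1\asymp\lambda_r\ge n$ and $K$ is fixed, and ignore factors polynomial in $r$ and $\log p$. Neither of the two conditions above is statistically necessary (Theorem~\ref{th:search}). With two sources, neither is computationally necessary (Theorem~\ref{th:two}). With three, under the tensor PCA conjecture, both are necessary at the level of exponents for a polynomial-time guarantee that covers all sources (Theorem~\ref{th:hard} and Corollary~\ref{co:phase}). From five sources on, we also determine the exponent of the worst-case loss.
\end{itemize}

The barrier comes from mixed alignment. In our hard instances each source contains at least a third of the target directions exactly. The relative position of these shared parts encodes a hidden vector, and using the sources well amounts to finding it. The main technical step realizes such an encoding with only three subspaces.

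Section~2 sets up the model and the benchmark. Section~3 describes the estimator, Section~4 states the theory, and Section~5 discusses its scope. Proofs are in the Supplementary Material, included below.

\subsection{Related work}

The estimation theory of \cite{sent} is stated for the population transferable subspace of one source, and its screening step requires consistent PCA. Li et al.\ \cite{li} transfer from several studies that share a common subspace with the target. Ma, Gao, Ma and Duan \cite{ptsvd} prove minimax optimality of principal-angle penalization, under suitable conditions, for a source of the same rank as the target. They assume comparable singular values and measure discrepancy by the largest principal angle. They also analyze two rules for aggregating several sources. Related settings include multi-task PCA \cite{liu}, matrix estimation with covariates \cite{agarwal} and weighted stacking \cite{baharav}. Here the sources have arbitrary dimensions, each may share a different subspace, and the rate depends on their joint geometry. We treat them as fixed and do not model their sampling noise.

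Statistical obstacles to multi-source adaptation appear in \cite{hanneke,chakraborty}. Agterberg \cite{agterberg} studies statistical and computational limits for a subspace common to several noisy matrices. Our barrier is purely computational and occurs with three noiseless sources.

Several of our tools are classical. The semidefinite program and the Gaussian prior follow Pinsker \cite{pinsker} and, most closely, Juditsky and Nemirovski \cite{jn}. The latter prove that linear estimators are optimal up to logarithmic factors on known sets defined by matrix quadratic constraints. Our constraints are unknown. Estimating them exploits the fact that distances are easier to estimate than vectors, as in \cite{blanchard}. We also use matrix shrinkage \cite{em,ms} and complexity penalization \cite{bc}. Finally, pairs of subspaces have a simple normal form \cite{halmos}, whereas three projections can generate all operators \cite{davis}. This contrast motivated our dichotomy. Our construction uses one of the indecomposable four-subspace systems of Gelfand and Ponomarev \cite{gp}.

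\medskip\noindent{\bf Notation.} We write $\|\cdot\|$ and $\|\cdot\|_\Fr$ for the operator and Frobenius norms, $\ip\cdot\cdot$ for the trace inner product, and $\preceq$ for the semidefinite order. Distances between matrices are in Frobenius norm. The orthogonal projector onto a subspace $E$ is $P_E$. For $U,\hat U$ with $r$ orthonormal columns, $\|\sin\Theta(\hat U,U)\|_\Fr=\|(I-\hat U\hat U^\top)U\|_\Fr$. Algorithms may use real arithmetic, spectral decompositions and Gaussian sampling. Polynomial time means polynomial in $p$ and $K$.

\section{Matrix Denoising Model with Several Knowledge Sources}

\subsection{Model setup}

We observe the sources $\cW_1,\dots,\cW_K$ and
\[
Y=X+Z\in\R^{p\times n},\qquad X=U\Lambda^{1/2}V^\top,\qquad \Lambda=\operatorname{diag}(\lambda_1,\dots,\lambda_r).
\]
The risk of an estimator is $\risk(\hat U;X)=\E\|\sin\Theta(\hat U,U)\|_\Fr^2\in[0,r]$.

\begin{assumption}\label{as:model}
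The entries of $Z$ are independent $N(0,1)$. The rank is known, $r\le n\le p$ and $2r\le p$. For a fixed $b\ge1$, $\lambda_1\le p^b$.
\end{assumption}

This assumption is in force throughout. Constants $C$ may depend on $b$ and may change from line to line. Nothing is assumed about the sources.

Let $\Pi_k=I-P_{\cW_k}$ for $k\ge1$ and $\Pi_0=I$. With $A=U\Lambda^{1/2}$, define the \emph{misalignment matrices}
\[
G_k=A^\top\Pi_kA,\qquad 0\le k\le K.
\]
Thus $G_0=\Lambda$. For $k\ge1$, the eigenvalues of $\Lambda^{-1/2}G_k\Lambda^{-1/2}$ are the squared sines of the principal angles from $\spn(U)$ to $\cW_k$, and its eigenvectors identify the shared directions. Under one-to-one alignment all $G_k$ are diagonal. In general they do not commute.

\subsection{The value of the knowledge}

For positive semidefinite $r\times r$ matrices $H=(H_0,\dots,H_K)$, let
\[
\cL_H(B)=\sum_{k=0}^K\Pi_kBH_k,
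\]
a positive semidefinite operator on $\R^{p\times r}$. Let $\cN$ be another such operator, and let $\Omega\succ0$ be $r\times r$. Call $(H,\cN)$ \emph{feasible for $\Omega$} if
\begin{equation}\label{eq:feas}
\|B\Omega^{1/2}\|_\Fr^2\le\ip B{\cL_HB}+\ip B{\cN B}\qquad\text{for all }B\in\R^{p\times r}.
\end{equation}
This says that every error $B$ is controlled by the sources, through $\cL_H$, or by the data, through $\cN$. For $\Gamma_0,\dots,\Gamma_K\succ0$, put
\begin{align}
\Psi(\Omega,\Gamma)&=\min\Big\{\tr\cN+\sum_k\ip{H_k}{\Gamma_k}:\ (H,\cN)\text{ feasible for }\Omega\Big\}\label{eq:primal}\\
&=\max\Big\{\E\|\xi\Omega^{1/2}\|_\Fr^2:\ \operatorname{Cov}(\xi)\preceq I,\ \ \E\,\xi^\top\Pi_k\xi\preceq\Gamma_k\text{ for all }k\Big\}.\label{eq:dual}
\end{align}
The maximum is over centered Gaussian $p\times r$ matrices $\xi$. Written in terms of $\operatorname{Cov}(\xi)$, it is the semidefinite dual of \eqref{eq:primal}. Both programs are strictly feasible, so their values agree and are attained. The function $\Psi$ is increasing in both arguments. Our benchmark is
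\[
R_h(X)=\Psi\big(\Lambda^{-1},(G_k+hI)_{k=0}^K\big).
\]
When $\Lambda=\lambda I$, the \emph{tolerance} $h$ means that angles below $\sqrt{h/\lambda}$ are not distinguished from zero. For $0<h\le h'$,
\begin{equation}\label{eq:basic}
\min(h,p)\tr\Lambda^{-1}\le R_h\le p\tr\Lambda^{-1},\qquad R_h\le R_{h'}\le (h'/h)R_h .
\end{equation}
The first inequality follows by taking independent entries of variance $\min(h/p,1)$ in \eqref{eq:dual}. The others are immediate. Two tolerances will matter:
\[
\ell=r+\log\big(p(K+1)\big),\qquad h_*=\sqrt{p\ell}+\ell .
\]

\begin{example}[One source]
Let $[Q_1\ Q_2]$ be any $r\times r$ orthogonal matrix. In the notation of \cite{sent}, put $\gamma_\Fr=\|\Pi_1UQ_1\|_\Fr$, $\delta=\|Q_1^\top\Lambda Q_2\|$ and $\Lambda_2=Q_2^\top\Lambda Q_2$. Then
\[
R_h\le2\gamma_\Fr^2\big(1+\delta^2\|\Lambda_2^{-1}\|^2\big)+2p\tr\Lambda_2^{-1}+(\dim\cW_1+2h)\tr\Lambda^{-1}.
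\]
To see this, let $F=\Lambda Q_2\Lambda_2^{-1}Q_2^\top$ and split $\Delta=\xi\Lambda^{-1/2}$ in \eqref{eq:dual} as $\Pi_1\Delta(I-F)+\Pi_1\Delta F+P_{\cW_1}\Delta$. Bound the first part by the constraint $k=1$, using $Q_2^\top(I-F)=0$, and the others by $\operatorname{Cov}(\xi)\preceq I$. The first two terms correspond to the distance, mixing and noise terms of \cite{sent}. The last is the cost of not being given the transferable directions.
\end{example}

\begin{example}[Sources that help only jointly]\label{ex:three}
Let $r=2$ and $\Lambda=\lambda I$ with $\lambda\ge p$. Take unit vectors $v_1,v_2,v_3\in\R^2$ at mutual angles of $120^\circ$. Split $\spn(U)^\perp$ into orthogonal parts $E_1,E_2,E_3$ of equal dimension, and set $\cW_k=\spn(Uv_k)\oplus E_k$. Any two sources intersect trivially. The choice $H_0=0$, $H_k=2v_kv_k^\top/\lambda$ and $\cN B=UU^\top B/\lambda$ gives
\[
R_h\le(4+6h)/\lambda .
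\]
If $\cW_3$ is dropped, then $\xi=gw^\top$ is allowed in \eqref{eq:dual}, where $g$ is standard Gaussian in $E_1$ and $w\perp v_2$ is a unit vector. Hence $R_h\ge(p-2)/(3\lambda)$, which is the order of the PCA error.
\end{example}

\section{Spectral Embedding with Multi-Source Transfer}\label{sec:alg}

Fix $\eta\in(0,1/10]$. We first make independent matrices $Y_1,Y_2,Y_3$ with mean $X$ and noise variances $1/\eta$, $1/\eta$ and $1/(1-2\eta)$. To do so, draw two copies $Z',Z''$ of the noise, apply to $(Y,Z',Z'')$ a $3\times3$ orthogonal matrix with first column $(\sqrt\eta,\sqrt\eta,\sqrt{1-2\eta})^\top$, and rescale.

\subsection{Step I: Misalignment estimation}

Let $\hat V$ hold the top $r$ right singular vectors of $Y_1$. Put $g=C'_\eta h_*$ for a large constant $C_\eta'$, and compute
\[
\hat\Gamma_k=\frac1{1-\eta}\Big(\hat V^\top Y_2^\top\Pi_kY_2\hat V-\frac{\tr\Pi_k}{\eta}I+2gI\Big),\qquad0\le k\le K.
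\]
These are upper confidence bounds for the misalignment matrices of $X\hat V$. If one of them is not positive definite, return an arbitrary subspace.

\subsection{Step II: Embedding estimation}

Find a pair $(H,\cN)$ that solves \eqref{eq:primal} for $(\hat\Gamma_0^{-1},\hat\Gamma)$ within a factor $1+\eta$. With $B=Y_3\hat V$, set
\begin{equation}\label{eq:est}
\hat A=(\cL_H+\cN)^{-1}\cN B .
\end{equation}
Return an orthonormal basis $\hat U$ of an $r$-dimensional space containing the columns of $\hat A$. Both steps take polynomial time. The objective in \eqref{eq:primal} is explained by a deterministic bound.

\begin{proposition}\label{pr:det}
Let $B=\tilde A+\Xi$, where $\spn(\tilde A)=\spn(U)$. Suppose $(H,\cN)$ is feasible for $\Omega$ and $(\tilde A^\top\tilde A)^{-1}\preceq c\,\Omega$. Then \eqref{eq:est} gives
\[
\|\sin\Theta(\hat U,U)\|_\Fr^2\le c\Big(\ip\Xi{\cN\Xi}+\sum_k\ip{H_k}{\tilde A^\top\Pi_k\tilde A}\Big).
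\]
\end{proposition}

\section{Theoretical Results}

\subsection{Minimax risk and efficient adaptation}

Consider the matrices whose signal strength and alignment are comparable to, or whose alignment is better than, those of $X$:
\[
\mathcal F_h(X)=\big\{A'V^\top:\ \Lambda\preceq A'^\top A'\preceq2\Lambda,\ \ A'^\top\Pi_kA'\preceq2G_k+hI\text{ for }1\le k\le K\big\}.
\]
An estimator tailored to this class may use $V$ and all the $G_k$.

\begin{theorem}[Oracle minimax risk]\label{th:oracle}
There is an absolute constant $c>0$ such that, for all sources and all $\ell\le h\le\lambda_r$,
\[
c\,R_h(X)\le\inf_{\hat U}\sup_{X'\in\mathcal F_h(X)}\risk(\hat U;X')\le2R_h(X).
\]
\end{theorem}

\begin{theorem}[Any number of sources, polynomial time]\label{th:adapt}
There is $C_\eta\ge1$, depending only on $\eta$ and $b$, such that if
\begin{equation}\label{eq:signal}
\lambda_r\ge C_\eta(\sqrt{np}+h_*),
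\end{equation}
then the estimator of Section~\ref{sec:alg} satisfies $\risk(\hat U;X)\le(1+C\eta)\,R_{C_\eta h_*}(X)$.
\end{theorem}

Every $X'\in\mathcal F_h(X)$ has $R_h(X')\le2R_h(X)$. So under \eqref{eq:signal}, with $b+1$ in place of $b$, one estimator is rate-optimal on all the classes $\mathcal F_h(X)$ with $h_*\le h\le\lambda_r$. No condition is placed on eigengaps, on $\lambda_1/\lambda_r$ or on the mixing. By \eqref{eq:basic}, its risk is at most $(1+C\eta)p\tr\Lambda^{-1}$ whatever the sources are. This limits negative transfer, since $p\tr\Lambda^{-1}$ is the first-order risk of PCA for fixed $r$ and $\lambda_r\gg p$.

\subsection{Weak signals and precise knowledge}

Theorem~\ref{th:adapt} leaves out signals below $\sqrt{np}$ and tolerances between $\ell$ and $h_*$. Neither omission reflects a lack of information when the spectrum is well conditioned and $\lambda_r\ge n$.

\begin{theorem}[Any number of sources, unlimited time]\label{th:search}
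There is an estimator, using only $Y$, $r$, $b$ and the sources, such that whenever $\lambda_r\ge n$,
\[
\risk(\hat U;X)\le C\,\frac{\lambda_1}{\lambda_r}\,R_\ell(X)\log^2p .
\]
\end{theorem}

\begin{theorem}[Two sources, polynomial time]\label{th:two}
Let $K\le2$. There are polynomial-time estimators, using the same inputs, with the following guarantees.
\begin{itemize}
\item[(a)] If \eqref{eq:signal} holds with $\eta=1/10$, then $\risk(\hat U;X)\le C\,R_\ell(X)\log p$.
\item[(b)] If $\lambda_r\ge n$, then $\risk(\hat U;X)\le C\,r(\lambda_1/\lambda_r)R_\ell(X)\log p$.
\end{itemize}
\end{theorem}

\subsection{The computational barrier at three sources}

\begin{assumption}[Tensor PCA conjecture, recovery form]\label{as:tpca}
Fix any $t\ge3$ and let $s$ be uniform on $\{\pm d^{-1/2}\}^d$. Given $d^{t/4-1/2}s^{\otimes t}$ plus a tensor of independent $N(0,1)$ entries, no randomized polynomial-time algorithm returns a unit vector $\hat s$ with $\liminf_{d\to\infty}\E\ip{\hat s}s^2>0$.
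\end{assumption}

The model is due to Richard and Montanari \cite{rm}. The usual conjecture asserts hardness at every amplitude $d^{t/4-\epsilon}$. It is supported by sum-of-squares and low-degree lower bounds \cite{hopkins,kwb} and by reductions from a hypergraph planted clique problem \cite{bb}.

We use the scaling
\begin{equation}\label{eq:scale}
n=\lceil p^\alpha\rceil,\quad\lambda=\lceil p^\beta\rceil,\quad h=p^\nu,\qquad0<\alpha\le1,\quad\beta\ge\alpha,\quad\beta\ne\tfrac{1+\alpha}2,\quad0\le\nu<\beta .
\end{equation}
Call the signal \emph{strong} if $\beta>(1+\alpha)/2$ and \emph{weak} otherwise. Put $\rho=\sqrt p/\lambda$ in the strong case and $\rho=1$ in the weak case.

\begin{theorem}[Hardness]\label{th:hard}
Suppose Assumption~\ref{as:tpca} holds. Fix exponents as in \eqref{eq:scale}, with $\nu<1/2$ in the strong case. Fix $\varepsilon\in(0,1)$, and let $(K,\chi)$ be $(3,1/10)$ or $(5,1)$. Along a sequence $p\to\infty$, there are explicit sources $\cW_1,\dots,\cW_K$ and finite families $\mathcal X_p$ of matrices of rank $r\le p^\varepsilon$ with $\Lambda=\lambda I$, with these properties.
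\begin{itemize}
\item[(i)] Every $X\in\mathcal X_p$ has $\dim(\spn(U)\cap\cW_k)\ge r/3$ for all $k$, and
\[
R_h(X)\le p^\varepsilon\rho\Big(\frac h{\lambda\rho}\Big)^{\chi}.
\]
\item[(ii)] For every polynomial-time estimator and infinitely many $p$,
\[
\max_{X\in\mathcal X_p}\risk(\hat U;X)\ge
\begin{cases}p^{-\varepsilon}\sqrt p/\lambda&\text{in the strong case},\\(1-\varepsilon)\,r&\text{in the weak case}.\end{cases}
\]
\end{itemize}
\end{theorem}

The weak case is the regime $n\le\lambda\ll\sqrt{np}$, which exists when there are far fewer patients than concepts. Take $\nu=0$ and $\varepsilon$ small there. The estimator of Theorem~\ref{th:search} is then uniformly consistent on $\mathcal X_p$, while efficient estimators have nearly the largest possible risk.

\begin{corollary}[Phase diagram]\label{co:phase}
Fix $K$ and exponents as in \eqref{eq:scale}. Call an estimator near-optimal if, for some constant $C_0$, its risk is at most $C_0(r\log p)^{C_0}R_h(X)$ for all large $p$, all $K$ sources, and all $X$ with $\lambda\le\lambda_r\le\lambda_1\le2\lambda$. A near-optimal estimator always exists. Under Assumption~\ref{as:tpca}, a polynomial-time one exists if and only if
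\[
K\le2,\qquad\text{or}\qquad\beta>\tfrac{1+\alpha}2\ \text{ and }\ \nu\ge\tfrac12 .
\]
\end{corollary}

For fixed $K\ge5$ the size of the gap is also determined. In the hard region, Theorem~\ref{th:hard} forces a ratio of about $\lambda\rho/h$ between the risk and $R_h$. By \eqref{eq:basic}, this ratio is achieved, up to rank and logarithmic factors, by Theorem~\ref{th:adapt} in the strong case and by any estimator in the weak case.

\section{Conclusion and Discussion}

In the Gaussian model, the value of a collection of external embeddings is given by one semidefinite program in their misalignment matrices. When the signal is strong, these matrices can be estimated to accuracy about $\sqrt p$, and everything visible at that accuracy can be used efficiently. Finer structure can still be used efficiently with two sources. With three, under the tensor PCA conjecture, it cannot be in general.

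The results have limits. The hard sources are designed, and the rank grows as a small power of $p$, so we do not claim that typical pretrained embeddings are hard to combine. Theorems~\ref{th:search} and~\ref{th:two}(b) lose a condition number. The exact size of the gap for $K=3,4$ is open. Our sample splitting uses Gaussian noise of known variance, which is more restrictive than the noise model of \cite{sent}. Correlated and count-valued noise are natural next steps.

\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\bigskip
\begin{center}{\Large\bf Supplementary Material}\end{center}

\section{Proofs of Proposition~\ref{pr:det} and Theorem~\ref{th:oracle}}

\begin{proof}[Proof of Proposition~\ref{pr:det}]
The matrix $\hat A$ minimizes the nonnegative quadratic $f(D)=\ip{B-D}{\cN(B-D)}+\ip D{\cL_HD}$. By \eqref{eq:feas},
\[
\|(\tilde A-\hat A)\Omega^{1/2}\|_\Fr^2\le\ip{\tilde A-\hat A}{(\cL_H+\cN)(\tilde A-\hat A)}=f(\tilde A)-f(\hat A)\le f(\tilde A).
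\]
The columns of $\tilde A(\tilde A^\top\tilde A)^{-1/2}$ are an orthonormal basis of $\spn(U)$, and $(I-\hat U\hat U^\top)\hat A=0$. So the loss is at most $\|(\tilde A-\hat A)(\tilde A^\top\tilde A)^{-1/2}\|_\Fr^2\le cf(\tilde A)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:oracle}]
For the upper bound, apply Proposition~\ref{pr:det} to $B=YV$ with $c=1$ and the pair attaining $R_h(X)$, and take expectations.

\emph{The prior.} Let $\xi$ satisfy the constraints of \eqref{eq:dual} with $\Gamma_k=G_k+hI$. Put $\zeta=(I-UU^\top)\xi$ and $A'=A+\zeta/30$. For a unit vector $q$, consider
\[
\Pi_k\zeta\Gamma_k^{-1/2}q=\Pi_k\xi\Gamma_k^{-1/2}q-\Pi_kUU^\top\xi\Gamma_k^{-1/2}q .
\]
This Gaussian vector has expected norm at most $1+\sqrt{r/h}\le2$ and covariance at most $I/h$. Its norm therefore exceeds $6$ with probability at most $e^{-8h}$. Take a union bound over $k$ and a $1/2$-net of the sphere. The event
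\[
\mathcal E=\{\zeta^\top\Pi_k\zeta\preceq144\,\Gamma_k\text{ for }0\le k\le K\}
\]
then fails with probability at most $(K+1)5^re^{-8\ell}<1/24$. On $\mathcal E$,
\[
A'^\top\Pi_kA'\preceq\tfrac32G_k+\tfrac{3\cdot144}{900}\Gamma_k\preceq2G_k+hI,\qquad\Lambda\preceq A'^\top A'=\Lambda+\tfrac1{900}\zeta^\top\zeta\preceq2\Lambda,
\]
where the last step uses $h\le\lambda_r$. Thus $A'V^\top\in\mathcal F_h(X)$. Its column space is $\spn(U+T)$, where $T=\zeta\Lambda^{-1/2}/30$ satisfies $U^\top T=0$ and $\|T\|\le1$.

\emph{The Bayes risk.} For two matrices $T,T'$ with these two properties, the $\sin\Theta$ distance between the corresponding spaces is
\[
\|(I+TT^\top)^{-1/2}(T'-T)(I+T'^\top T')^{-1/2}\|_\Fr\ge\tfrac12\|T-T'\|_\Fr .
\]
Given $\hat U$, choose such a matrix $\hat T$ whose space is closest to $\spn(\hat U)$. On $\mathcal E$, the loss of $\hat U$ is at least $\|\hat T-T\|_\Fr^2/16$.

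Use the untruncated Gaussian prior. The covariance $\Sigma$ of $\zeta/30$ is at most $I$, so its posterior covariance is $\Sigma(I+\Sigma)^{-1}\succeq\Sigma/2$. Given $Y$, the matrix $T-\hat T$ is therefore Gaussian with mean squared norm at least $\E\|T\|_\Fr^2/2$. Every Gaussian vector $z$, centered or not, has $\E\|z\|^4\le3(\E\|z\|^2)^2$. By the Paley--Zygmund inequality, $\|T-\hat T\|_\Fr^2\ge\E\|T\|_\Fr^2/4$ with probability at least $1/12$. Intersecting with $\mathcal E$ shows that the minimax risk is at least $c\,\E\|\zeta\Lambda^{-1/2}\|_\Fr^2$.

\emph{Two choices of $\xi$.} The maximizer in \eqref{eq:dual} gives $\E\|\zeta\Lambda^{-1/2}\|_\Fr^2\ge R_h-r\tr\Lambda^{-1}$. Independent entries of variance $r/p$ are also allowed, because $h\ge r$. They give $r(1-r/p)\tr\Lambda^{-1}\ge\frac r2\tr\Lambda^{-1}$. The larger of the two values is at least $R_h/3$.
\end{proof}

\section{Proof of Theorem~\ref{th:adapt}}\label{sec:adapt}

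\begin{lemma}\label{le:gram}
Let $B$ be a fixed $m\times q$ matrix with $m\le p$, and let $\Xi$ have independent $N(0,\sigma^2)$ entries. With probability at least $1-3e^{-x}$,
\[
\pm\big[(B+\Xi)^\top(B+\Xi)-m\sigma^2I-B^\top B\big]\preceq\eta B^\top B+C\sigma^2\eta^{-1}\big(\sqrt{p(q+x)}+q+x\big)I .
\]
\end{lemma}

\begin{proof}
Let $P$ project onto $\spn(B)$. For a unit vector $v$, $2|\ip{Bv}{\Xi v}|\le\eta\|Bv\|^2+\eta^{-1}\|P\Xi\|^2$. Standard Gaussian matrix bounds \cite[Chapter 4]{vershynin} give, with the stated probability, $\|P\Xi\|^2\le C\sigma^2(q+x)$ and $\|\Xi^\top\Xi-m\sigma^2I\|\le C\sigma^2(\sqrt{m(q+x)}+q+x)$.
\end{proof}

We choose the constants so that the events below fail with total probability at most $\eta p^{-b}$. By \eqref{eq:basic}, failure adds at most $r\eta p^{-b}\le\eta R_1$ to the risk.

\emph{The patient subspace.} Apply Lemma~\ref{le:gram} to $Y_1$. For some $g_0$ equal to a constant multiple of $\sqrt{np}+h_*$, the matrix $S=Y_1^\top Y_1-(p/\eta)I+g_0I$ satisfies
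\[
(1-\eta)X^\top X\preceq S\preceq(1+\eta)X^\top X+2g_0I .
\]
So $S\succeq0$, and its $r$th eigenvalue is at least $(1-\eta)\lambda_r$. For a unit vector $w\perp\spn(V)$,
\[
(1-\eta)\lambda_r\|\hat V^\top w\|^2\le w^\top Sw\le2g_0 .
\]
Under \eqref{eq:signal}, the matrix $M=V^\top\hat V$ therefore has $\|M^{-1}\|^2\le(1-\eta)^{-1}$.

Condition on such a $\hat V$. Put $\tilde A=X\hat V=AM$ and $\tilde G_k=\tilde A^\top\Pi_k\tilde A=M^\top G_kM$. The column space of $\tilde A$ is exactly $\spn(U)$. Given $(H,\cN)$ feasible for $\Lambda^{-1}$, define
\[
H'_k=M^{-1}H_kM^{-\top},\qquad\ip B{\cN'B}=\ip{BM^{-1}}{\cN(BM^{-1})}.
\]
This pair is feasible for $\tilde G_0^{-1}$. Moreover $\ip{H'_k}{\tilde G_k}=\ip{H_k}{G_k}$, and all traces grow by a factor of at most $\|M^{-1}\|^2$. Hence, for every $h>0$,
\begin{equation}\label{eq:basis}
\Psi\big(\tilde G_0^{-1},(\tilde G_k+hI)_k\big)\le(1-\eta)^{-1}R_h(X).
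\end{equation}

\emph{The confidence bounds.} Apply Lemma~\ref{le:gram} to $Y_2\hat V$ in the range of each $\Pi_k$, with $q=r$ and $x$ a large multiple of $\ell$. If $C'_\eta$ is large enough, then simultaneously for all $k$,
\[
\tilde G_k+gI\preceq\hat\Gamma_k\preceq\frac{1+\eta}{1-\eta}(\tilde G_k+3gI).
\]
Since $\tilde G_0\succeq(1-\eta)\lambda_rI$, condition \eqref{eq:signal} also gives $\hat\Gamma_0^{-1}\preceq\tilde G_0^{-1}\preceq(1+C\eta)\hat\Gamma_0^{-1}$.

\emph{The final fit.} The pair chosen in Step II is independent of $Y_3$. By Proposition~\ref{pr:det}, the conditional risk is at most
\[
(1+C\eta)\Big(\frac{\tr\cN}{1-2\eta}+\sum_k\ip{H_k}{\hat\Gamma_k}\Big)\le(1+C\eta)\Psi(\hat\Gamma_0^{-1},\hat\Gamma)\le(1+C\eta)R_{3g}(X).
\]
The last step uses monotonicity of $\Psi$ and \eqref{eq:basis}. Take $C_\eta\ge3C'_\eta$. \qed

\section{Proof of Theorem~\ref{th:search}}

For a rank-$r$ orthogonal projector $P$, let $e(P)=\|(I-P)X\|_\Fr^2=\|(I-P)A\|_\Fr^2$.

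\begin{lemma}\label{le:select}
Let $\cP_j$ be finitely many compact sets of rank-$r$ projectors. Suppose $\cP_j$ has a $p^{-b-2}$-net of size at most $e^{D_j}$, where $D_j\ge\log p$ and $\sum_je^{-D_j}\le1$. Let $(\hat\jmath,\hat P)$ maximize $\|PY\|_\Fr^2-C_1D_j$ over $j$ and $P\in\cP_j$, for a large constant $C_1$. If $\lambda_r\ge n$, the range of $\hat P$ has risk at most
\[
C\lambda_r^{-1}\min_j\min_{P\in\cP_j}\{e(P)+D_j\}.
\]
\end{lemma}

\begin{proof}
Let $\Delta=UU^\top-P$. Then $\tr\Delta=0$, $\|\Delta\|\le1$, $e(P)\ge\lambda_r\|\Delta\|_\Fr^2/2$, and
\[
\ip\Delta{YY^\top}=e(P)+2\ip{(I-P)X}Z+\ip\Delta{ZZ^\top}.
\]
With probability at least $1-4e^{-x}$, the Gaussian tail bound and Bernstein's inequality bound the last two terms in absolute value by
\[
C\big(\sqrt{x\,e(P)}+\sqrt{nx}\,\|\Delta\|_\Fr+x\big)\le e(P)/2+Cx .
\]
Here we used $\lambda_r\ge n$. Take a union bound over the nets with $x=2D_j+(b+1)\log p$. Passing from a net to all of $\cP_j$ costs only a constant on the event $\|Y\|_\Fr^2\le Cp^{b+2}$. So, with probability at least $1-5p^{-b-1}$,
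\[
|\ip\Delta{YY^\top}-e(P)|\le e(P)/2+C_1D_j\qquad\text{for all }j\text{ and }P\in\cP_j .
\]
The estimator minimizes $\ip\Delta{YY^\top}+C_1D_j$. Hence $e(\hat P)\le3e(P)+4C_1D_j$ for every $P\in\cP_j$. Its loss is at most $e(\hat P)/\lambda_r$, and the failure event contributes at most $5/\lambda_r$.
\end{proof}

Put $\cD=\Psi(I,(G_k+\ell I)_k)$. Then $r\le\cD\le pr$ and
\begin{equation}\label{eq:D}
\cD\le\lambda_1R_\ell(X).
\end{equation}
Let $(H,\cN)$ attain $\cD$, and let $\tau=\sum_k\tr H_k\le\cD/\ell\le p$. We show that $A$ has a short approximate description.

\emph{Sparsifying the penalty.} Call the projection $B\mapsto\Pi_kBqq^\top$, with $q$ a unit vector, an \emph{atom}. Diagonalizing the $H_k$ writes $\cL_H$ as a nonnegative combination of atoms with total weight $\tau$. Let $w=1/(32\log p)$. We claim that there is an operator $\cS$, equal to $w$ times a sum of at most $2\tau/w$ atoms, with
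\[
\cS+\cN\succeq I/2,\qquad\ip A{\cS A}\le4\cD .
\]
If $\tau<1/2$, take $\cS=0$. Otherwise sample $\lceil\tau/w\rceil$ atoms independently in proportion to their weights, so that $\cL_H\preceq\E\cS\preceq2\cL_H$. The second inequality fails with probability at most $1/2$, by Markov's inequality.

For the first we use the matrix Chernoff bound \cite[Theorem 1.1]{tropp}. It states in particular that a sum of independent positive semidefinite $N\times N$ matrices of norm at most $w$, with mean at least $I$, has an eigenvalue below $1/2$ with probability at most $Ne^{-1/(8w)}$. Splitting $\cN$ into small deterministic summands gives failure probability at most $pr\cdot p^{-4}\le1/4$. This proves the claim.

\emph{Rounding.} Round each $q$ to a fixed $p^{-b-4}$-net of the sphere. This changes $\cS$ by at most $4p^{-b-3}$ in norm. So now $\cS+\cN\succeq I/4$ and $\ip A{\cS A}\le5\cD$. Let $\mathcal V$ be spanned by the eigenvectors of $\cS$ with eigenvalue at most $1/8$. Then
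\[
\dim\mathcal V\le8\tr\cN\le8\cD,\qquad\dist^2(A,\mathcal V)\le40\cD .
\]
Fix an orthonormal basis of $\mathcal V$ as a function of the list of atoms. Project $A$ onto $\mathcal V$ and round its coordinates to integers. This gives $B$ with $\|A-B\|_\Fr^2\le42\cD$ and coordinates at most $p^{b+1}$ in absolute value. By a fixed rule, choose a rank-$r$ projector $P$ with $PB=B$. Then $e(P)\le42\cD$.

\emph{Counting.} For $1\le j\le64p^2$, let $\cP_j$ consist of all projectors obtained in this way from at most $j\log p/\ell$ rounded atoms, with $\dim\mathcal V\le j$, and from any integer coordinates bounded by $p^{b+1}$. These sets do not depend on $X$. There are at most $e^{C\ell\log p}$ rounded atoms, so Lemma~\ref{le:select} applies with $D_j=Cj\log^2p$. The projector above belongs to $\cP_j$ for $j=\lceil64\cD\rceil$. The risk is thus at most $C\cD\log^2p/\lambda_r$, and \eqref{eq:D} completes the proof. \qed

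\section{Proof of Theorem~\ref{th:two}}

We may assume $K=2$, since the source $\R^p$ can be added without changing $R_h$. By the two-subspace theorem \cite{halmos}, $\R^p$ is an orthogonal sum of lines and planes invariant under $\Pi_1$ and $\Pi_2$. Call them \emph{blocks}. They can be computed by a singular value decomposition. On a line, each $\Pi_k$ is $0$ or $1$. On a plane, in suitable orthonormal coordinates, $\Pi_1$ projects onto $(1,0)$ and $\Pi_2$ onto $(\cos\theta,\sin\theta)$, with $0<\theta<\pi/2$.

\emph{Equalizing the angles.} Put the lines into four classes according to the values of $\Pi_1,\Pi_2$. Planes with $\sin\theta\le p^{-b}$ form one class, for which we set $\theta'=0$. Group the other planes by $2^{-i-1}<\sin\theta\le2^{-i}$, and set $\sin\theta'=2^{-i}$. There are at most $C\log p$ classes. Define $\Pi'_k$ by replacing $\theta$ with $\theta'$.

Let $T$ be the identity on the lines and on the planes with $\theta'=0$. On the other planes let $T(x_1,x_2)=(x_1,x_2')$, where
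\[
x_1\cos\theta'+x_2'\sin\theta'=x_1\cos\theta+x_2\sin\theta .
\]
Since $|\cos\theta-\cos\theta'|\le\sin^2\theta'$, we have $\|T\|,\|T^{-1}\|\le3$. By construction,
\begin{equation}\label{eq:T}
\big|\,\|\Pi'_kTx\|^2-\|\Pi_kx\|^2\big|\le p^{-b}\|x\|^2,\qquad k=1,2 .
\end{equation}

Let class $j$ have $m_j$ blocks. For a $p\times r$ matrix $B$, form $\Theta_j(B)$ by writing the entries of $TB$ in each block of class $j$ as one row. This matrix is $m_j\times q_j$, with $q_j=r$ for lines and $q_j=2r$ for planes. Accordingly, let $\Omega_j$ be $\Omega$ or $\Omega\oplus\Omega$.

\begin{lemma}\label{le:two}
Let $\|B\|^2\le p^b$ and $\Theta_j=\Theta_j(B)$. There are $L_j,N_j\succeq0$ with $\Omega_j\preceq L_j+N_j$ and
\[
\sum_j\big(\ip{L_j}{\Theta_j^\top\Theta_j}+m_j\tr N_j\big)\le C\,\Psi\big(\Omega,(B^\top\Pi_kB+I)_k\big).
\]
\end{lemma}

\begin{proof}
Take the pair $(H,\cN)$ attaining $\Psi$. For any $D\in\R^{p\times r}$, apply \eqref{eq:feas} to $T^{-1}D$ and use \eqref{eq:T}. This gives
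\[
\|D\Omega^{1/2}\|_\Fr^2\le\mathcal Q(D)+9\ip{T^{-1}D}{\cN(T^{-1}D)},
\]
where
\[
\mathcal Q(D)=81\|DH_0^{1/2}\|_\Fr^2+\sum_{k=1}^2\big(9\|\Pi'_kDH_k^{1/2}\|_\Fr^2+81p^{-b}\|DH_k^{1/2}\|_\Fr^2\big).
\]
The form $\mathcal Q$ is block diagonal and has the same matrix $L_j$ on every block of class $j$. Restrict the other form to each block of class $j$, and let $N_j$ be the average of these restrictions. Then $\Omega_j\preceq L_j+N_j$ and $\sum_jm_j\tr N_j\le81\tr\cN$. Finally, by \eqref{eq:T},
\[
\sum_j\ip{L_j}{\Theta_j^\top\Theta_j}=\mathcal Q(TB)\le C\sum_k\ip{H_k}{B^\top\Pi_kB+I}.\qedhere
\]
\end{proof}

\emph{Part (a).} We use the following identity for the Efron--Morris estimator \cite{em,ms}. Suppose $D$ is $m\times q$ with mean $\Theta$ and independent $N(0,1)$ errors, and $m\ge q+2$. Then $\hat\Theta=D-(m-q-1)D(D^\top D)^{-1}$ satisfies
\[
\E(\hat\Theta-\Theta)^\top(\hat\Theta-\Theta)=mI-(m-q-1)^2\,\E(D^\top D)^{-1}.
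\]
Let $S=\Theta^\top\Theta$. By operator convexity of the inverse, the right side is at most $mS(S+mI)^{-1}+2(q+1)I$. The first summand is at most $S$ and at most $mI$. Hence, whenever $0\preceq\Omega\preceq L+N$ with $L,N\succeq0$,
\begin{equation}\label{eq:em}
\E\|(\hat\Theta-\Theta)\Omega^{1/2}\|_\Fr^2\le\ip LS+m\tr N+2(q+1)\tr\Omega .
\end{equation}
If $m\le q+1$, the estimator $\hat\Theta=D$ satisfies the same bound.

Take $\hat V$ and $\tilde A$ from Section~\ref{sec:adapt}, with the same treatment of the failure event. The columns of $TY_3\hat V$ have known noise covariance at most $12I$. Add independent noise to make it exactly $12I$. Apply the estimator above, rescaled, in every class. Reassemble the result and multiply by $T^{-1}$ to get $\hat A$. As in Proposition~\ref{pr:det}, the loss is at most $\|(\hat A-\tilde A)\tilde G_0^{-1/2}\|_\Fr^2$. Lemma~\ref{le:two} with $B=\tilde A$ and $\Omega=\tilde G_0^{-1}$, together with \eqref{eq:em} and \eqref{eq:basis}, bounds the risk by
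\[
CR_1+Cr\log p\,\tr\Lambda^{-1}\le CR_\ell\log p .
\]

\emph{Part (b).} Apply Lemma~\ref{le:two} with $B=A$ and $\Omega=I$. Its right side is at most $C\cD$. Call class $j$ \emph{active} if $L_j\not\succeq I/2$. An active class has $\tr N_j\ge1/2$, so the active classes span a space $E$ of dimension at most $C\cD$. For the other classes, $\|\Theta_j\|_\Fr^2\le2\ip{L_j}{\Theta_j^\top\Theta_j}$. Since $T$ preserves blocks, $\|(I-P_E)A\|_\Fr^2\le C\cD$.

There are at most $2^{C\log p}$ unions of classes, a polynomial number. For each union, let $E'$ be its span plus one fixed $r$-dimensional space. Apply Lemma~\ref{le:select} to the sets of rank-$r$ projectors with range in $E'$, with $D_{E'}=Cr\dim(E')\log p$. Each maximization is solved by PCA of $P_{E'}Y$, so the estimator takes polynomial time. The active union gives risk at most $Cr\cD\log p/\lambda_r$. Now use \eqref{eq:D}. \qed

\section{Proofs of Theorem~\ref{th:hard} and Corollary~\ref{co:phase}}

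Fix a large order $t$ and let $d\to\infty$. Put
\[
N=d^t,\qquad m=2t(d-1)+1,\qquad u=s^{\otimes t}\in\R^N\quad\text{for }s\in\{\pm d^{-1/2}\}^d .
\]
In this section $x\lesssim y$ means $x\le m^Cy$, where $C$ is absolute and in particular independent of $t$. We will have $N\le p\lesssim N$. So for large $t$, all hidden factors are eventually below any prescribed power of $p$.

\begin{lemma}[Encoding]\label{le:encode}
Let $K\in\{3,5\}$ and $0<\theta\le1$. There are $K$ explicit subspaces, not depending on $s$, of a space of dimension between $mN$ and $30mN$, and a rank $r\le12m$, with the following properties. Let $U_s$ be $I_r\otimes u$, padded with zero rows if needed. Each subspace meets $\spn(U_s)$ in dimension at least $r/3$. For every $s$ there are matrices $C_k$ with $r$ rows such that $q(B)=(\sum_k\|\Pi_kBC_k\|_\Fr^2)^{1/2}$ satisfies
\[
\dist(B,\R U_s)\lesssim q(B)\qquad\text{for all }B .
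\]
For $K=5$, $\|C_k\|\le1$ and $q(U_s)=0$. For $K=3$, $\|C_k\|\le\theta^{-9}$ and $q(U_s)\lesssim\theta$.
\end{lemma}

\begin{proof}
We describe $u$ by $m$ subspaces, compress these into five, and then compress five into three.

\emph{Step 1: $m$ subspaces.} For $x\in(\R^d)^{\otimes t}$, let $x_{a:i}$ be its $i$th slice in mode $a$. Consider the $m-1$ subspaces
\[
\{x:\ x_{a:i}=\sigma x_{a:1}\},\qquad1\le a\le t,\quad2\le i\le d,\quad\sigma=\pm1 .
\]
Call them $S_1,\dots,S_{m-1}$, and put $S_m=\R^N$. Let $J=\{j:u\in S_j\}$. It contains $m$ and one sign for each $(a,i)$, so $|J|=(m+1)/2$.

Let $Q_a$ apply $ss^\top$ in mode $a$. Replacing each slice $x_{a:i}$ by $\operatorname{sign}(s_is_1)x_{a:1}$ produces a tensor in the range of $Q_a$. The $Q_a$ are commuting projectors with product $uu^\top$. Hence
\begin{equation}\label{eq:many}
\dist^2(x,\R u)\le\sum_a\|(I-Q_a)x\|^2\le2\sum_{j\in J}\dist^2(x,S_j).
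\end{equation}

\emph{Step 2: five subspaces.} In $F=\R^m$, define
\begin{gather*}
R_1=\spn(e_i:i\text{ even}),\qquad R_2=\spn(e_i:i\text{ odd}),\qquad R_5=\spn(e_j:j\in J),\\
R_3=\spn(e_i+e_{i+1}:i<m\text{ odd}),\qquad R_4=\spn(e_i+e_{i+1}:i\text{ even}).
\end{gather*}
In $E=\R^m\otimes\R^N$, define
\[
W_k=R_k\otimes\R^N\quad(k\le4),\qquad W_5=\bigoplus_{j=1}^me_j\otimes S_j .
\]
Of these ten subspaces, only $R_5$ depends on $s$. The map $A_5=I_m\otimes u$ sends each $R_k$ into $W_k$, and $\dim R_k\ge(m-1)/2\ge m/3$. For $B:F\to E$, put
\[
q_5(B)^2=\sum_{k=1}^5\|(I-P_{W_k})BP_{R_k}\|_\Fr^2 ,
\]
so that $q_5(A_5)=0$.

View $B$ as an $m\times m$ array of vectors $b_{ij}\in\R^N$, and abbreviate $q_5=q_5(B)$. The terms $k=1,2$ give $\|b_{ij}\|\le q_5$ when $i-j$ is odd. For $i,j<m$ of equal parity, the term $k=3$ or $k=4$ controls $((e_i-e_{i+1})^\top\otimes I)B(e_j+e_{j+1})$. Therefore
\[
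\|b_{ij}-b_{i+1,j+1}\|\le4q_5 .
\]
Since $e_m\perp R_3$ and $e_1\perp R_4$, we likewise get $\|b_{mj}\|\le3q_5$ for odd $j<m$, and $\|b_{1j}\|\le3q_5$ for odd $j>1$. As $m$ is odd, every diagonal with nonzero even offset ends at one of these entries. Thus all off-diagonal entries, and all differences $b_{jj}-b_{11}$, have norm at most $4mq_5$.

The term $k=5$ gives $\dist(b_{jj},S_j)\le q_5$ for $j\in J$. Applying \eqref{eq:many} to $b_{11}$ yields
\begin{equation}\label{eq:five}
\dist(B,\R A_5)\lesssim q_5(B).
\end{equation}
This proves the lemma for $K=5$, with $r=m$.

\emph{Step 3: three weighted constraints.} Let $E_*=E^6$, $F_*=F^6$ and $A_*=I_6\otimes A_5$. Consider three chains $0=E_0\subseteq E_1\subseteq\dots\subseteq E_6=E_*$:
\begin{itemize}
\item[1.] $E_i$ is the sum of the first $i$ copies of $E$;
\item[2.] $E_i$ is the sum of the last $i$ copies of $E$;
\item[3.] $E_1=\{(x,\dots,x):x\in E\}$, $E_2=E_1+(W_1\oplus\dots\oplus W_5\oplus0)$, and $E_3=E_*$.
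\end{itemize}
Define three chains in $F_*$ in the same way, with $R_k$ in place of $W_k$. For each pair of chains, $A_*F_i\subseteq E_i$ for all $i$. For the $k$th pair, set
\[
M_k=\sum_{i=1}^6\theta^{6-i}(P_{E_i}-P_{E_{i-1}}),\qquad D_k=\sum_{j=1}^6\theta^{j-5}(P_{F_j}-P_{F_{j-1}}).
\]
Then $\theta^5I\preceq M_k\preceq I$ and $\|D_k\|\le\theta^{-4}$. The matrices $M_k$ do not depend on $s$.

For $B:F_*\to E_*$, let $q_*(B)^2=\sum_{k=1}^3\|M_kBD_k\|_\Fr^2$. In the orthogonal decomposition given by the $k$th pair, the product $M_kBD_k$ multiplies block $(i,j)$ of $B$ by $\theta^{1+j-i}$. This factor is at most $\theta$ for $i\le j$ and at least $1$ for $i>j$. Consequently,
\begin{equation}\label{eq:chain}
q_*(A_*)\lesssim\theta,\qquad\|(I-P_{E_i})BP_{F_i}\|_\Fr\le q_*(B)\quad\text{for every pair and every }i .
\end{equation}

Now write $B$ in $6\times6$ blocks according to the copies of $E$ and $F$. The first two pairs bound all off-diagonal blocks by $q_*(B)$. Level $i=1$ of the third pair then bounds the differences between diagonal blocks. So $\|B-I_6\otimes B_{66}\|_\Fr\lesssim q_*(B)$.

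For $k\le5$, the map $(x_1,\dots,x_6)\mapsto(I-P_{W_k})(x_k-x_6)$ has norm at most $\sqrt2$ and vanishes on $E_2$ of the third chain. Apply it to $B$ restricted to $R_k$ in the $k$th copy of $F$, which lies in $F_2$. By \eqref{eq:chain} and the previous bound, $\|(I-P_{W_k})B_{66}P_{R_k}\|_\Fr\lesssim q_*(B)$. Hence $q_5(B_{66})\lesssim q_*(B)$, and \eqref{eq:five} gives
\begin{equation}\label{eq:star}
\dist(B,\R A_*)\lesssim q_*(B).
\end{equation}

\emph{Step 4: three subspaces.} Take $v_1,v_2,v_3$ as in Example~\ref{ex:three}, and unit vectors $\phi_k\perp v_k$ in $\R^2$. In $(\R^2\otimes E_*)\oplus E_*^3$, which has dimension $30mN$, define
\[
\cW_k=\big\{(x,y_1,y_2,y_3):\ y_k=M_k(\phi_k^\top\otimes I)x,\ \ y_j=0\text{ for }j\ne k\big\}.
\]
This is the graph of a contraction. So the squared distance from $(x,y_1,y_2,y_3)$ to $\cW_k$ lies between $1/2$ and $1$ times
\begin{equation}\label{eq:graph}
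\|y_k-M_k(\phi_k^\top\otimes I)x\|^2+\sum_{j\ne k}\|y_j\|^2 .
\end{equation}

We consider maps $B=(B_0;B_1;B_2;B_3)$ into this space from $\R^2\otimes F_*$, which has dimension $r=12m$. For $B':F_*\to E_*$, let $\iota B'=(I_2\otimes B';0;0;0)$. Then $\iota A_*=U_s$. Define
\[
q_{\rm a}(B)^2=\sum_{k=1}^3\|\Pi_kB(v_k\otimes I)\|_\Fr^2,\qquad q_{\rm b}(B)^2=\sum_{k=1}^3\|\Pi_kB(\phi_k\otimes D_k)\|_\Fr^2 .
\]
By \eqref{eq:graph},
\begin{equation}\label{eq:iota}
q_{\rm a}(\iota B')=0,\qquad q_*(B')/\sqrt2\le q_{\rm b}(\iota B')\le q_*(B').
\end{equation}
In particular, each $\cW_k$ contains an $r/2$-dimensional subspace of $\spn(U_s)$.

Let $B$ be arbitrary. For $j=1,2,3$, formula \eqref{eq:graph} shows that $q_{\rm a}(B)$ controls $B_j(v_k\otimes I)$ for both $k\ne j$. These two vectors $v_k$ span $\R^2$, so $\|B_j\|_\Fr\lesssim q_{\rm a}(B)$. Using \eqref{eq:graph} again, with $M_k\succeq\theta^5I$, we get
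\[
\|(\phi_k^\top\otimes I)B_0(v_k\otimes I)\|_\Fr\lesssim\theta^{-5}q_{\rm a}(B),\qquad k=1,2,3 .
\]
The matrices $\phi_kv_k^\top$ span the traceless $2\times2$ matrices, because a matrix orthogonal to all three has every $v_k$ as an eigenvector and is therefore scalar. So there is $B'$ with $\|B-\iota B'\|_\Fr\lesssim\theta^{-5}q_{\rm a}(B)$. Since $\|D_k\|\le\theta^{-4}$, \eqref{eq:iota} gives $q_*(B')\lesssim q_{\rm b}(B)+\theta^{-9}q_{\rm a}(B)$. By \eqref{eq:star},
\[
\dist(B,\R U_s)\lesssim q_{\rm b}(B)+\theta^{-9}q_{\rm a}(B).
\]
Take $C_k=[\theta^{-9}v_k\otimes I,\ \phi_k\otimes D_k]$. Its two blocks have orthogonal ranges, so $\|C_k\|\le\theta^{-9}$. Finally, $q(U_s)\le q_*(A_*)\lesssim\theta$ by \eqref{eq:iota} and \eqref{eq:chain}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{th:hard}]
\emph{The instances.} Apply Lemma~\ref{le:encode} with $\theta=(h/(\lambda\rho))^{1/20}$. Add $r$ new coordinates, with basis $U_0$, and include their span in every source. The resulting dimension $p$ does not depend on $\theta$. Let $\mathcal X_p$ consist of the matrices
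\[
X_s=\sqrt\lambda\,UV^\top,\qquad U=\cos\psi\,U_0+\sin\psi\,U_s,\qquad s\in\{\pm d^{-1/2}\}^d,
\]
with $\psi$ and $V$ chosen as follows.
\begin{itemize}
\item In the strong case, let $\mu=d^{t/2-1}$ and $\sin^2\psi=\mu/(r\lambda)\le1/2$. Let $V$ be the first $r$ columns of $I_n$.
\item In the weak case, let $\psi=\pi/2$ and $t'=\lfloor\alpha t\rfloor-2$. Let $V$ be $I_r\otimes s^{\otimes t'}$, padded with zero rows. This fits, since $rd^{t'}\le d^{\alpha t}\le n$ for large $d$.
\end{itemize}
In both cases $\sin^2\psi\le\rho$. For large $t$ and $d$ we have $r\le\min(p^\varepsilon,n,p/2)$.

\emph{Part (i).} The intersections are inherited from Lemma~\ref{le:encode}. Take $H_0=0$ and $H_k=m^C\lambda^{-1}C_kC_k^\top$. Let $\lambda\cN$ be the projector onto the span of $U_s$ and of all matrices with columns in $\spn(U_0)$. It has rank $r^2+1$. By the lemma, this pair is feasible for $\lambda^{-1}I$. Therefore
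\[
R_h(X_s)\lesssim\frac{1+h\max_k\|C_k\|^2}\lambda+q(U_s)^2\sin^2\psi .
\]
For $K=5$ this is $\lesssim h/\lambda$. For $K=3$ it is $\lesssim\theta^{-18}h/\lambda+\theta^2\rho=2\rho(h/(\lambda\rho))^{1/10}$. Taking $t$ large proves (i).

\emph{Two subroutines for part (ii).} The first splits an observation. Given $a\,s^{\otimes t}$ in unit noise, append $r-1$ pure noise tensors and apply an orthogonal matrix with first column $r^{-1/2}(1,\dots,1)^\top$. This yields $r$ independent observations of amplitude $a/\sqrt r$. Any smaller amplitude is obtained by rescaling and adding noise.

The second rounds a vector $x$ with $\|x\|\le1$ that consists of blocks $x_j\in\R^N$. Cut the blocks into their first-mode fibers $f\in\R^d$. Output $f/\|f\|$ with probability $\|f\|^2$, and any unit vector with the remaining probability. The output satisfies
\begin{equation}\label{eq:round}
\E\ip{\hat s}s^2\ge\sum_f\ip fs^2\ge\sum_j\ip{x_j}u^2 .
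\end{equation}
The sources can be built in polynomial time without knowing $s$, and $p$ is polynomial in $d$.

\emph{Strong case.} Split an order-$t$ instance of Assumption~\ref{as:tpca} into $r$ copies. Each has mean $\sqrt{\mu/r}\,u=\sqrt\lambda\sin\psi\,u$. Place them at the positions of the $r$ copies of $u$ in $U_sV^\top$. Fill all other entries with fresh noise, and add the known matrix $\sqrt\lambda\cos\psi\,U_0V^\top$. The result has exactly the law of $X_s+Z$.

Suppose a polynomial-time estimator has risk at most $\mu/(4\lambda)$ on $\mathcal X_p$ for all large $d$. The matrix $\hat U\hat U^\top-UU^\top$ is symmetric, and its squared Frobenius norm is twice the loss. Taking an off-diagonal block gives
\[
\big\|(I-U_0U_0^\top)\hat U\hat U^\top U_0-\sin\psi\cos\psi\,U_s\big\|_\Fr^2\le\|\sin\Theta(\hat U,U)\|_\Fr^2 .
\]
Average the $r$ blocks of the first matrix at the positions of $u$, and divide by $\sin\psi\cos\psi$. This gives $\tilde u$ with
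\[
\E\|\tilde u-u\|^2\le\frac{\mu/(4\lambda)}{r\sin^2\psi\cos^2\psi}\le\frac12 .
\]
Its normalization $x$ satisfies $\ip xu^2\ge1-\|\tilde u-u\|^2$. So \eqref{eq:round} gives $\E\ip{\hat s}s^2\ge1/2$, contradicting Assumption~\ref{as:tpca}. Since $\sqrt p\lesssim\mu$, this proves (ii) in the strong case.

\emph{Weak case.} Now $X_s$ is zero except for $r$ diagonal blocks, each a flattening of $\sqrt\lambda\,s^{\otimes(t+t')}$. Since $t'\ge\alpha t-3$, we have $p^{(1+\alpha)/2}\lesssim d^{(t+t')/2-1}$. As $\beta<(1+\alpha)/2$, taking $t$ large ensures that eventually $r\lambda\le d^{(t+t')/2-1}$. We can therefore simulate $X_s+Z$ exactly from an instance of order $t+t'$.

Suppose the risk is at most $(1-\varepsilon)r$ on $\mathcal X_p$ for all large $d$. Then $\E\|U_s^\top\hat U\|_\Fr^2\ge\varepsilon r$. Choose a uniformly random column of $\hat U$, keep the $r$ blocks supporting $U_s$, and apply \eqref{eq:round}. This gives $\E\ip{\hat s}s^2\ge\varepsilon$, again a contradiction.
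\end{proof}

\begin{proof}[Proof of Corollary~\ref{co:phase}]
For fixed $K$ we have $\ell\le Cr\log p$. By \eqref{eq:basic}, $R_\ell\le\ell R_h$. So Theorem~\ref{th:search} gives a near-optimal estimator, and Theorem~\ref{th:two}(b) gives an efficient one for $K\le2$. If the signal is strong and $\nu\ge1/2$, then \eqref{eq:signal} holds for large $p$ and $h_*\le2\ell h$. Theorem~\ref{th:adapt} and \eqref{eq:basic} then apply.

In the remaining cases, $K\ge3$ and $h/(\lambda\rho)\le p^{-\delta}$ for some $\delta>0$. Use the three sources of Theorem~\ref{th:hard} and $K-3$ copies of $\R^p$. For every polynomial-time estimator, the ratio of risk to $R_h$ is at least $p^{\delta/10-2\varepsilon}$ for some $X\in\mathcal X_p$, infinitely often, while $r\le p^\varepsilon$. Choosing $\varepsilon<\delta/(10(C_0+2))$ rules out near-optimality with constant $C_0$.
\end{proof}

{\footnotesize
\begin{thebibliography}{99}
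\bibitem{agarwal} A. Agarwal, J. Choi and M. Yuan (2026). Flexible matrix estimation with side information. arXiv:2603.24833.
\bibitem{agterberg} J. Agterberg (2026). Statistically and computationally optimal estimation and inference of common subspaces. arXiv:2606.06483.
\bibitem{baharav} T. Baharav, P. Nicol, R. Irizarry and R. Ma (2025). Stacked SVD or SVD stacked? A random matrix theory perspective on data integration. arXiv:2507.22170.
\bibitem{bc} A. Barron and T. Cover (1991). Minimum complexity density estimation. \emph{IEEE Trans. Inform. Theory} 37.
\bibitem{blanchard} G. Blanchard, J.-B. Fermanian and H. Marienwald (2024). Estimation of multiple mean vectors in high dimension. arXiv:2403.15038.
\bibitem{bb} M. Brennan and G. Bresler (2020). Reducibility and statistical-computational gaps from secret leakage. \emph{COLT}.
\bibitem{chakraborty} A. Chakraborty and S. Maity (2026). The statistical cost of adaptation in multi-source transfer learning. arXiv:2605.09471.
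\bibitem{davis} C. Davis (1955). Generators of the ring of bounded operators. \emph{Proc. Amer. Math. Soc.} 6.
\bibitem{em} B. Efron and C. Morris (1972). Empirical Bayes on vector observations: an extension of Stein's method. \emph{Biometrika} 59.
\bibitem{gp} I. Gelfand and V. Ponomarev (1972). Problems of linear algebra and classification of quadruples of subspaces in a finite-dimensional vector space. \emph{Colloq. Math. Soc. J\'anos Bolyai} 5.
\bibitem{halmos} P. Halmos (1969). Two subspaces. \emph{Trans. Amer. Math. Soc.} 144.
\bibitem{hanneke} S. Hanneke and S. Kpotufe (2020). A no-free-lunch theorem for multitask learning. arXiv:2006.15785.
\bibitem{hopkins} S. Hopkins, P. Kothari, A. Potechin, P. Raghavendra, T. Schramm and D. Steurer (2017). The power of sum-of-squares for detecting hidden structures. \emph{FOCS}.
\bibitem{sent} F. Huang, Z. Xia, R. Ma and T. Cai (2026). Enhancing spectral embedding through robust and flexible knowledge transfer in electronic health records. arXiv:2606.11570.
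\bibitem{jn} A. Juditsky and A. Nemirovski (2018). Near-optimality of linear recovery from indirect observations. \emph{Math. Stat. Learn.} 1.
\bibitem{kwb} D. Kunisky, A. Wein and A. Bandeira (2019). Notes on computational hardness of hypothesis testing: predictions using the low-degree likelihood ratio. arXiv:1907.11636.
\bibitem{li} Z. Li, K. Qin, Y. He, W. Zhou and X. Zhang (2024). Knowledge transfer across multiple principal component analysis studies. arXiv:2403.07431.
\bibitem{liu} D. Liu and H. Weng (2026). Robust multi-task learning for principal component analysis. arXiv:2609.20733.
\bibitem{ptsvd} Z. Ma, C. Gao, R. Ma and R. Duan (2026). Transfer learning for singular subspace estimation: minimax optimality and principal-angle penalization. arXiv:2612.12296.
\bibitem{ms} T. Matsuda and W. Strawderman (2022). Estimation under matrix quadratic loss and matrix superharmonicity. \emph{Biometrika} 109.
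\bibitem{pinsker} M. Pinsker (1980). Optimal filtering of square-integrable signals in Gaussian noise. \emph{Probl. Inf. Transm.} 16.
\bibitem{rm} E. Richard and A. Montanari (2014). A statistical model for tensor PCA. \emph{NeurIPS}.
\bibitem{tropp} J. Tropp (2012). User-friendly tail bounds for sums of random matrices. \emph{Found. Comput. Math.} 12.
\bibitem{vershynin} R. Vershynin (2018). \emph{High-Dimensional Probability}. Cambridge University Press.
\end{thebibliography}}

\end{document}
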